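# Exact dependence of signal propagation on the order of layers in fully-connected neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully-connected network with Gaussian weights and biases, each layer advances the distribution of the squared signal by a linear operator. We ask which relations hold among the operators of different widths. For arbitrary activations of polynomial growth, we show that only finitely many pairs of widths can commute, unless the network is bias-free and equivalent to a leaky rectifier network. For a class that includes ReLU, tanh, ELU and GELU, the alternative is sharp: either all layers commute, or the output distributions determine the depth and all widths in their order. Bias-free ReLU networks hide the order from single inputs, but pairs of inputs determine it. We also identify the extremal orders for rectifiers, at all finite widths and for whole classes of convex criteria.

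## 1 Introduction

The same layers can be arranged as a funnel, as an expanding network, or around a bottleneck. Mean field theory (Poole et al., 2016; Schoenholz et al., 2017) cannot tell these arrangements apart, because the widths have disappeared from it. Burkholz and Dubatovka (2018) keep them. They describe layer $l$ by an operator $T_l$ on distributions of the squared signal norm, so that rearranging layers means reordering a product of operators. In their experiments with two hidden layers of rectified linear units (ReLUs), the wider layer is better placed first, although $T_1T_2$ and $T_2T_1$ share their eigenvalues and eigenfunctions.

This suggests a question that we have not found in the literature: *when do different lists of widths define the same operator?* The available exact output distributions give little guidance. They concern bias-free rectifier or linear networks, and they are symmetric in the hidden widths.

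We show that this symmetry characterises such networks (Theorem 1). For the usual other choices, no relation holds at all, so that the operators generate a free semigroup (Theorem 2). The same is true of bias-free ReLUs once two inputs are propagated together (Theorem 5). We also determine which order makes signals fluctuate least, exactly for rectifiers (Theorem 3) and to leading order for saturating activations (Theorem 4).

## 2 Background and notation

An architecture is a list of widths $\mathbf N=(N_1,\dots,N_L)$. An input $\mathbf x^{(0)}\in\mathbb R^{N_0}$ propagates by
$$\mathbf x^{(l)}=\phi(\mathbf h^{(l)}),\qquad \mathbf h^{(l)}=\mathbf W^{(l)}\mathbf x^{(l-1)}+\mathbf b^{(l)},$$
with independent $w^{(l)}_{ij}\sim\mathcal N(0,\sigma_w^2/N_{l-1})$ and $b_i^{(l)}\sim\mathcal N(0,\sigma_b^2)$. We compare architectures at fixed $\phi,\sigma_w,\sigma_b$ and put
$$q_l=\sigma_b^2+\sigma_w^2|\mathbf x^{(l)}|^2/N_l,\qquad g=\sigma_b^2+\sigma_w^2\phi^2 .$$
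With independent standard normal variables $Z,Z_1,Z_2,\dots$, the $q_l$ form a Markov chain with transition operators
$$P_Nf(q)=\mathbb E f\Big(\frac1N\sum_{i=1}^N g(\sqrt q\,Z_i)\Big). \tag{1}$$
Up to a change of variables, $P_{N_l}$ is the adjoint of $T_l$. The whole network corresponds to $P_{\mathbf N}=P_{N_1}\cdots P_{N_L}$. We write $V(q)$ and $U(q)$ for the mean and variance of $g(\sqrt qZ)$.

For ReLUs, Hanin (2018) and Hanin and Rolnick (2018) control fluctuations by the symmetric quantity $\sum_l1/N_l$, which also governs the log-normal limit of Hanin and Nica (2020). Exact moments and densities without biases are due to Gürbüzbalaban and Hu (2021), Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021). The closest result on commutation is that of Ipsen and Kieburg (2014), who show that the factors in a product of isotropic random matrices can be reordered.

For general activations, expansions in the inverse widths are known (Yaida, 2020; Roberts et al., 2022; Nica and Ortmann, 2026). Their coefficients can depend on the position of a layer, but they give neither identities nor inequalities at fixed widths. Fefferman (1994) and Vlačić and Bölcskei (2020) identify a network with fixed weights from the entire function it computes. Here the weights are averaged out, and only distributions for one or two inputs are available.

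## 3 Theoretical results

All proofs are given in the supplementary material.

**Assumptions 1.** We have $\sigma_w>0$, the activation $\phi$ is measurable and polynomially bounded, and $\phi^2$ is not almost everywhere constant. All test functions are polynomially bounded.

The function $P_Nf$ is real analytic on $(0,\infty)$. An identity that holds for all inputs, that is, for $q_0\ge\sigma_b^2$, therefore holds for all $q_0>0$.

### 3.1 Layer order for single inputs

We call the ensemble *scale-free* if $\sigma_b=0$ and there are constants $a_\pm$ with
$$\{|\phi(x)|,|\phi(-x)|\}=\{a_+x,\,a_-x\}\quad\text{for almost all }x>0 .$$
For continuous $\phi$, this says that $\phi$ is linear on each half-line. In a scale-free ensemble with $\phi(0)=0$, every layer multiplies $q$ by an independent random factor, so all layers commute. Our first result is a converse.

**Theorem 1.** *Suppose that the ensemble is not scale-free. For all but finitely many pairs $N\ne M$, there is an input for which the architectures $(N,M)$ and $(M,N)$ give $q_2$ different means or different variances. If $g$ is continuous and positive at $0$, there are no exceptional pairs.*

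More can be said under mild smoothness. We call $\phi$ *regular* if $\phi(0)=0$, its restrictions to the two closed half-lines are real analytic, its one-sided derivatives at $0$ do not both vanish, and one of the following holds:

- (R1) $\phi$ is strictly increasing.
- (R2) $\phi(x)^2-\phi_0(x)^2\to0$ as $|x|\to\infty$, for some $\phi_0\ne0$ that is linear on each half-line.

ReLU, leaky ReLU, tanh, erf, ELU, SELU, GELU and SiLU are all regular.

**Theorem 2.** *Let $\phi$ be regular and suppose that the ensemble is not scale-free. Then $P_{\mathbf N}=P_{\mathbf M}$ implies $\mathbf N=\mathbf M$, for architectures of any depths.*

For regular activations there is thus nothing between a commutative and a free semigroup. A linear read-out neuron is distributed as $\sqrt{q_L}Z$, which determines the law of $q_L$. Outside the scale-free case, the distribution of this one neuron as a function of the input norm encodes the whole architecture.

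#### 3.1.1 Rectified linear units

Next, we compare different orders. A twice continuously differentiable function is *directionally convex* if all its second partial derivatives, including the mixed ones, are nonnegative. Examples on $[0,\infty)^L$ are polynomials with nonnegative coefficients.

Let $\gamma_l$ be the squared norm of the gradient of a linear read-out neuron with respect to $\mathbf b^{(l)}$. If a pre-activation vanishes, backpropagation chooses one of the two slopes by a fair coin.

**Theorem 3.** *Let $\phi$ be linear on each half-line. Suppose that $N_i>N_j$ for some $i<j$, and let tildes refer to the architecture with these two widths exchanged. For every input:*

*(a) If $\sigma_b=0$ and $f$ is directionally convex, then $\mathbb Ef(q_1,\dots,q_L)\le\mathbb Ef(\tilde q_1,\dots,\tilde q_L)$.*

*(b) If $f$ is convex, then $\mathbb Ef(q_L)\ge\mathbb Ef(\tilde q_L)$. The inequality is strict if $\sigma_b>0$ and $f$ is strictly convex.*

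*(c) If $f$ is directionally convex, then $\mathbb Ef(\gamma_1,\dots,\gamma_L)\ge\mathbb Ef(\tilde\gamma_1,\dots,\tilde\gamma_L)$.*

Repeated exchanges sort the widths. Among all arrangements, the funnel therefore has the most stable hidden signals in the absence of biases. The expanding network has the most stable bias gradients and, for $\sigma_b>0$, the most stable output. These optima are the same for all moments and do not depend on the slopes, the input or $\sigma_w$.

#### 3.1.2 Saturating activations

Let $\bar q_0=q_0>0$ and $\bar q_l=V(\bar q_{l-1})$ be the mean field signals. At fixed depth, the known expansion in $n=\min_lN_l$ reads
$$\operatorname{Var}(q_L)=\sum_{l=1}^L\frac{v_l}{N_l}+O(n^{-3/2}),\qquad v_l=U(\bar q_{l-1})\prod_{j=l}^{L-1}V'(\bar q_j)^2 . \tag{2}$$

**Theorem 4.** *Let $\phi$ be odd and non-decreasing, with $\phi(x)/x$ non-increasing for $x>0$. Then $v_1\le v_2\le\dots\le v_L$ for all $\sigma_w$, $\sigma_b$ and $q_0$.*

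The expanding order thus minimises the leading term of (2). This holds even far from a fixed point, where $V'>1$ and early fluctuations are amplified.

### 3.2 Layer order for pairs of inputs

For two inputs, the role of $q_L$ is taken by the Gram matrix of the two outputs, divided by $N_L$.

**Theorem 5.** *Let $\phi$ be the ReLU, $\sigma_b=0$ and $N_0\ge2$. Consider two architectures with all widths at least $2$. If they give the normalised Gram matrix the same law for every pair of inputs, they are equal.*

The restriction on the widths is needed. After a layer with one neuron, the two signals are parallel, and all later layers commute.

## 4 Example: Two hidden layers

We return to two ReLU layers with $\sigma_w^2=2$. Here $q_2=\sigma_b^2+A_2(\sigma_b^2+A_1q_0)$, with independent $A_l$ of mean $1$ and variance $5/N_l$. Hence
$$\operatorname{Var}(q_2)=\frac{5q_0^2}{N_1}+\frac{5(q_0+\sigma_b^2)^2}{N_2}+\frac{25q_0^2}{N_1N_2}.$$
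Any bias breaks the symmetry, in the direction given by Theorem 3(b).

Burkholz and Dubatovka use $\sigma_b=0$. Their products $T_1T_2$ and $T_2T_1$ are then the same operator, contrary to a remark in their paper, so a finer analysis of these products cannot explain their observation. The hidden signals do distinguish the orders, in favour of $N_1>N_2$. So do pairs of inputs. The inputs $\pm\mathbf x$ become orthogonal after one layer, and their outputs satisfy $\mathbb E[q_2q_2']=q_0^2(1-1/N_1)$.

## 5 Discussion

The symmetry of the known exact formulas is a consequence of scale invariance and is essentially equivalent to it. For regular activations, an arbitrarily small bias or curvature removes every relation among the transition operators. For rectifiers, the resulting differences have a definite sign, and forward and backward signals prefer opposite orders.

Our results concern exact distributions at initialisation. They do not predict accuracy after training, or the number of samples needed to distinguish two orders. We do not know whether exceptional pairs in Theorem 1 occur for some irregular activation, or whether Theorem 4 has an exact counterpart at finite width.

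## Supplementary material

### A Proof of Theorem 1

The functions $V$, $U$ and the third central moment $\kappa$ of $g(\sqrt qZ)$ are analytic on $(0,\infty)$, and $V,U>0$ there. We use three elementary facts.

(i) If $F$ is polynomially bounded and smooth near $V=V(q)$, then $P_nF(q)$ has an asymptotic expansion to all orders in $1/n$. It begins
$$P_nF=F(V)+\frac{UF''(V)}{2n}+\frac1{n^2}\Big(\frac{\kappa F'''(V)}6+\frac{U^2F''''(V)}8\Big)+\cdots$$
This follows from Taylor's formula. The central moments of a sample mean are polynomials in $1/n$, and its absolute central moment of order $m$ is $O(n^{-m/2})$.

(ii) Suppose that $e_n\sim\sum_{j\ge-1}c_jn^{-j}$ to all orders and $e_N=e_M$ for infinitely many pairs $N<M$. Then $c_j=0$ for all $j\neq0$. Otherwise, the least such $j$ with $c_j\ne0$ gives $e_{n+1}-e_n\sim-jc_jn^{-j-1}$. The sequence is then eventually strictly monotone and has only finitely many coincidences.

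(iii) An even, polynomially bounded $k$ with $\mathbb Ek(\sqrt qZ)=0$ for all $q>0$ vanishes almost everywhere, by uniqueness of the Laplace transform.

For two layers,
$$\mathbb Eq_2=P_{N_1}V,\qquad \mathbb Eq_2^2=P_{N_1}(V^2)+P_{N_1}U/N_2. \tag{3}$$
If $g$ is continuous and positive at $0$, the second expression tends to $V(g(0))^2+U(g(0))/N_2$ as $q\to0$. By analyticity, this proves the last claim of the theorem.

Now suppose that both expressions in (3) are symmetric, as functions of $q$, for infinitely many pairs. We show that the ensemble is scale-free.

*Step 1: $V$ is affine.* By (i) and (ii), $V''(V(q))=0$ for all $q>0$. Analyticity gives $V(q)=\alpha+\beta q$ with $\alpha,\beta\ge0$.

The state $0$ is reached only if $p_0=\mathbb P(g(\sqrt qZ)=0)$ is positive. In that case $P_nV=V(V)+(V(0)-\alpha)p_0^n$ with $p_0<1$, which forces $V(0)=\alpha$. So the affine formula may be used at $q_1$.

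By (iii), $g(x)=\alpha+\beta x^2+\omega(x)$ almost everywhere, with $\omega$ odd. Since $g\ge0$, we have $|\omega(x)|\le\alpha+\beta x^2$. Hence $U(q)=2\beta^2q^2+\mathbb E\,\omega(\sqrt qZ)^2$ satisfies
$$2\beta^2q^2\le U(q)\le\alpha^2+2\alpha\beta q+5\beta^2q^2. \tag{4}$$

*Step 2: $U$ is quadratic.* We now have $P_n(V^2)=V(V)^2+\beta^2U/n$. Symmetry of the second moment says that $n(P_nU-\beta^2U)$ agrees at $n=N$ and $n=M$. By (i) and (ii),
$$U(V)=\beta^2U,\qquad 4\kappa\,U'''(V)+3U^2\,U''''(V)=0. \tag{5}$$
The first equation gives $\beta>0$. The second is a homogeneous linear differential equation for $U'''$ on $(\alpha,\infty)$. So $U'''$ either has no zero there or vanishes identically.

Suppose that $V$ is not the identity, and choose $q>\alpha$ with $V(q)\ne q$. Differentiating the first equation twice gives $U''(V(q))=U''(q)$. By Rolle's theorem $U'''$ has a zero in $(\alpha,\infty)$, so $U'''\equiv0$.

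Suppose instead that $V(q)=q$. Put $\eta=\omega(\sqrt qZ)/(qZ^2)\in[-1,1]$ and $r=\mathbb E[Z^4\eta^2]$. Cauchy–Schwarz gives $r^2\le\mathbb E[Z^6\eta^2]$, so
$$U=q^2(2+r),\qquad\kappa=q^3\big(8-3r+3\,\mathbb E[Z^6\eta^2]\big)\ge q^3(8-3r+3r^2).$$
Therefore $4q\kappa-3U^2\ge q^4\big((3r-4)^2+4\big)>0$. If $U'''$ had no zero, (5) would make $q|U'''(q)|$ decreasing, and so $|U''(q)|\to\infty$ as $q\to0$. But $U(3q)-2U(2q)+U(q)=q^2U''(p)$ for some $p\in(q,3q)$, and the left side is $O(q^2)$ by (4). Again $U'''\equiv0$.

*Step 3: conclusion.* Let $c\ge2\beta^2$ be the leading coefficient of $U$. Suppose $\alpha>0$. Comparing coefficients in $U(V)=\beta^2U$ gives $\beta\ne1$ and
$$U(q)=c\Big(q-\frac{\alpha}{1-\beta}\Big)^2 .$$
For $\beta<1$ this contradicts $U>0$. For $\beta>1$, letting $q\to0$ in (4) gives $c\le(\beta-1)^2<2\beta^2$, also a contradiction.

So $\alpha=0$, and $U=cq^2$ by (4). By (iii), $|\omega(x)|=c'x^2$ almost everywhere for some constant $c'$. Thus $\{g(x),g(-x)\}=\{(\beta\pm c')x^2\}$, and $g\ge\sigma_b^2$ forces $\sigma_b=0$. ∎

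### B Proof of Theorem 2

We use the cancellation argument familiar from ping-pong proofs of freeness. Suppose that each width $N$ is assigned a family of invertible matrices $R_N(s)$ such that:

- equal operators $P_{\mathbf N}$ have equal products $R_{\mathbf N}=R_{N_1}\cdots R_{N_L}$;
- every product determines its last width, or every product determines its first width;
- no nonempty product is the identity.

Cancelling one factor at a time then shows that $P_{\mathbf N}$ determines $\mathbf N$. In each use below, the third property holds because the upper left entry tends to infinity with $s$.

Write $(Z_1,\dots,Z_N)=\sqrt\xi\,u$, where $\xi\sim\chi^2_N/N$ and $u$ is independent and uniform on the sphere of radius $\sqrt N$. For fixed $\delta$,
$$\mathbb E\xi^{s+\delta}/\mathbb E\xi^s\sim(2s/N)^\delta\qquad(s\to\infty). \tag{6}$$
Given $\alpha_+\ge\alpha_-\ge0$ with $\alpha_+>0$, put $Q=\frac1N\sum_m\alpha_\pm u_m^2$, where $\pm$ is the sign of $u_m$. The event $\Omega=\{Q=\alpha_+\}$ is the whole sphere if $\alpha_+=\alpha_-$, and its positive orthant otherwise. In both cases $\mathbb EQ^s\sim\mathbb P(\Omega)\alpha_+^s$. We can always arrange $\alpha_+\ge\alpha_-$ by replacing $g(x)$ with $g(-x)$.

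**Case 1: $\sigma_b=0$.** Near $0$,
$$g(x)=\alpha_\pm x^2+\sum_{i\ge d}\epsilon_i^\pm|x|^{2+i},$$
where $\pm$ is the sign of $x$. Since the ensemble is not scale-free, analyticity allows us to choose $d\ge1$ with $(\epsilon_d^+,\epsilon_d^-)\ne(0,0)$.

Put $B_i=\frac1N\sum_m\epsilon_i^\pm|u_m|^{2+i}$ and $t=\sqrt{q\xi}$. For every $J$, the average in (1) equals
$$t^2\Big(Q+\sum_{i=d}^Jt^iB_i+O\big(t^{J+1}(1+t)^C\big)\Big).$$
For $s\ge J+1$, Taylor's formula gives, as $q\to0$,
$$P_N[p^s](q)=\sum_{j=0}^J\mathbb E\xi^{s+j/2}\,H_{N,j}(s)\,q^{s+j/2}+O(q^{s+(J+1)/2}),$$
where
$$H_{N,j}(s)=\sum_{k\le j/d}\binom sk\sum_{\substack{i_1+\dots+i_k=j\\ i_1,\dots,i_k\ge d}}\mathbb E\big[Q^{s-k}B_{i_1}\cdots B_{i_k}\big].$$
As $g(x)\le Cx^2(1+|x|)^C$, the operator $P_N$ preserves polynomially bounded remainders of this order. It therefore acts on the coefficients of $q^s,q^{s+1/2},\dots,q^{s+J/2}$ by the invertible lower triangular matrix
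$$R_N(s)_{ji}=\mathbb E\xi^{s+j/2}\,H_{N,j-i}(s+i/2),\qquad 0\le i\le j\le J.$$
We show that the ratios $\Theta_J=(R_{\mathbf N})_{J0}/(R_{\mathbf N})_{JJ}$, for all $J$ and large $s$, determine $N_L$.

By (6) and $H_{N,j}(s)=O(s^{j/d}\alpha_+^s)$,
$$R_N(s)_{ji}/R_N(s)_{JJ}=O\big(s^{(j-i)/d-(J-j)/2}\big).$$
Expand $\Theta_J$ as a sum over $J=i_1\ge\dots\ge i_{L+1}=0$. Each term is $O(s^{J/d-\sum_{l\le L}(J-i_l)/2})$, so only $i_1=\dots=i_L=J$ contributes at order $s^{J/d}$. For $J=kd$ we obtain
$$\lim_{s\to\infty}s^{-k}\Theta_{kd}=\frac{\alpha_+^{-k-kd/2}}{k!}\,\mathbb E[B_d^k\mid\Omega],$$
computed at width $N_L$. These moments determine the essential supremum of $|B_d|$ on $\Omega$. It equals $\epsilon N_L^{d/2}$, where $\epsilon=\max|\epsilon_d^\pm|$ if $\alpha_+=\alpha_-$ and $\epsilon=|\epsilon_d^+|$ otherwise. This determines $N_L$ unless $\alpha_+>\alpha_-$ and $\epsilon_d^+=0$.

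In that remaining case, take $J=d$. Then $\Theta_d=\vartheta_{N_L}+\sum_{l<L}O(s^{-d/2})\,\vartheta_{N_l}$, where
$$\vartheta_N=s\,\epsilon_d^-\,\mathbb E\big[Q^{s-1}|u_1|^{2+d};\,u_1<0\big]\big/\mathbb EQ^{s+d/2}.$$
For $N\ge2$, the variable $u_1/\sqrt N$ has density $\rho_N=\Gamma(\frac N2)/(\sqrt\pi\,\Gamma(\frac{N-1}2))$ at $0$. The region $|u_1|>\sqrt N/2$ is exponentially negligible. Elsewhere, substitute $u_1=-y\sqrt{N/s}$ and put $\zeta=1-\alpha_-/\alpha_+$.

The factor $(Q/\alpha_+)^{s-1}$ is at most $e^{-\zeta y^2/2}$. It tends to $e^{-\zeta y^2}$ if all other coordinates are positive, which has probability $2^{1-N}$, and to $0$ otherwise. Dominated convergence gives
$$s^{(1+d)/2}\vartheta_N\to2\epsilon_d^-\alpha_+^{-1-d/2}\,\rho_NN^{1+d/2}\int_0^\infty y^{2+d}e^{-\zeta y^2}\,dy .$$
Since $\vartheta_1$ is exponentially small, this also holds for $N=1$ with $\rho_1=0$. The limit is strictly monotone in $N$, so $\Theta_d$ determines $N_L$.

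**Case 2: $\sigma_b>0$ and (R2).** Now $g(x)-\sigma_b^2-\alpha_\pm x^2$ is bounded and vanishes at infinity, for suitable $\alpha_\pm$. Put $\lambda_N(s)=\mathbb E(\xi Q)^s$. For $s\ge3$ and $q\to\infty$, dominated convergence gives
$$P_N[p^s](q)=\lambda_N(s)q^s+s\sigma_b^2\lambda_N(s-1)q^{s-1}+o(q^{s-1}).$$
Locally bounded remainders $o(p^{s-1})$ are preserved. So $P_N$ acts on the coefficients of $q^s$ and $q^{s-1}$ by
$$R_N(s)=\begin{pmatrix}\lambda_N(s)&0\\ s\sigma_b^2\lambda_N(s-1)&\lambda_N(s-1)\end{pmatrix}.$$
By (6), the lower left entry of $R_{\mathbf N}$ divided by its upper left entry is
$$s\sigma_b^2\sum_{l=1}^L\prod_{j\le l}\frac{\lambda_{N_j}(s-1)}{\lambda_{N_j}(s)}\longrightarrow\frac{\sigma_b^2N_1}{2\alpha_+}.$$
This determines $N_1$.

**Case 3: $\sigma_b>0$ and (R1).** Here we cancel the operators directly. For a finite signed measure $\nu$ on $[\sigma_b^2,\infty)$,
$$(\nu P_N)\big([\sigma_b^2,\sigma_b^2+\varepsilon]\big)=\int_{G_{N,\varepsilon}}m(|x|^2)\,dx,\qquad m(r)=\int\frac{e^{-r/(2p)}}{(2\pi p)^{N/2}}\,\nu(dp),$$
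where $G_{N,\varepsilon}=\{x\in\mathbb R^N:\frac{\sigma_w^2}{N}\sum_i\phi(x_i)^2\le\varepsilon\}$. These sets are neighbourhoods of $0$ that shrink to $0$, and $m$ is entire.

If $\nu\ne0$, then $m\not\equiv0$, so $m$ has a strict sign on some interval $(0,r_0)$. Hence $\nu P_N\ne0$, and $P_N$ is injective on such measures.

If $\nu$ is a probability measure, then $m(0)>0$. By analyticity, $G_{1,\varepsilon}$ has length of order $\varepsilon^a$ for some $a>0$. Since $G_{1,\varepsilon}^N\subset G_{N,\varepsilon}\subset G_{1,N\varepsilon}^N$, the probability above is of order $\varepsilon^{aN}$.

The law of $q_L$ thus determines $N_L$, and then the law of $q_{L-1}$. The depth is determined as well, because $q_l$ is deterministic only for $l=0$. ∎

### C Proof of Theorem 3

The following lemma combines the Jensen argument for sample means (Marshall and Proschan, 1965) with a two-point rearrangement (Lorentz, 1953). A function $F$ is *supermodular* if $F(a,w)+F(a',w')\ge F(a,w')+F(a',w)$ whenever $a\ge a'$ and $w\ge w'$.

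**Lemma 1.** *Let $X$ and $Y$ be independent averages of $N$ and $M>N$ independent copies of a nonnegative variable with finite moments. If $F$ is polynomially bounded, supermodular and convex in its first argument, then*
$$\mathbb EF(Y,XY)\le\mathbb EF(X,XY).$$

*Proof.* Let $Y'$ be the average of the first $N$ terms of $Y$. By exchangeability, $\mathbb E[Y'\mid X,Y]=Y$. Jensen's inequality gives
$$\mathbb EF(Y,XY)\le\mathbb EF(Y',XY).\tag{7}$$
Write $Y=\frac NMY'+R$. Then $X$, $Y'$ and $R\ge0$ are independent, and $X$ and $Y'$ have the same law. Condition on $R$ and on the unordered pair $\{X,Y'\}=\{a,a'\}$ with $a\ge a'$, and put
$$w=\tfrac NMaa'+Ra\ \ge\ w'=\tfrac NMaa'+Ra'.$$
The conditional mean of $F(X,XY)-F(Y',XY)$ is
$$\tfrac12\big[F(a,w)+F(a',w')-F(a',w)-F(a,w')\big]\ge0 .\qquad∎$$

We can realise the chain as $q_l=\sigma_b^2+A_lq_{l-1}$, where the $A_l$ are independent averages of $N_l$ copies of $\sigma_w^2\phi(Z)^2$. Condition on all $A_l$ with $l\ne i,j$.

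(a) The variable $q_l$ is constant for $l<i$, a nonnegative multiple of $A_i$ for $i\le l<j$, and a nonnegative multiple of $A_iA_j$ for $l\ge j$. Thus $f(q_1,\dots,q_L)=F(A_i,A_iA_j)$ with $\partial_a^2F\ge0$ and $\partial_a\partial_wF\ge0$. By Lemma 1, the mean is smaller with the wider layer at position $i$.

(b) We have $q_L=c_0+c_1A_j+c_2A_iA_j$ with nonnegative coefficients. Apply Lemma 1 to $F(a,w)=f(c_0+c_1a+c_2w)$. If $\sigma_b>0$, then $c_1>0$ with positive probability, and (7) is strict for strictly convex $f$.

(c) We use the sign symmetry of Hanin and Nica (2020). Regard the read-out as layer $L+1$. Let $S^{(1)},\dots,S^{(L)}$ be diagonal matrices of independent fair signs, and let $S^{(0)}$ and $S^{(L+1)}$ be identities. The parameters $S^{(l)}\mathbf W^{(l)}S^{(l-1)}$ and $S^{(l)}\mathbf b^{(l)}$ have the same law as the original ones.

In the new network, the pre-activation at layer $l$ is $S^{(l)}$ times a vector that does not depend on $S^{(l)}$. Its diagonal slope matrices $D^{(l)}$ therefore consist of independent fair choices of the two slopes, independent of all $\mathbf W$. Multiplied by $S^{(l)}$, its gradients satisfy
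$$\delta^{(l)}=D^{(l)}\mathbf W^{(l+1)\top}\delta^{(l+1)},\qquad\delta^{(L+1)}=1 .$$
Hence $(\gamma_l)_l$ has the joint law of $(A_l\cdots A_L)_l$. Part (a), applied to the reversed architecture, gives the claim. ∎

### D Proof of Theorem 4

For completeness, we recall why (2) holds. The variables $q_l-V(q_{l-1})$ are martingale differences with variances $\mathbb EU(q_{l-1})/N_l$. By induction, $q_l-\bar q_l=O(n^{-1/2})$ in every $L^p$. Linearising $V$ at $\bar q_l$ therefore causes errors $O(n^{-1})$ in $L^2$, and adding up the variances gives (2).

It suffices to show $V'(\bar q_l)^2U(\bar q_{l-1})\le U(\bar q_l)$. This follows from the two bounds
$$U(q)\le2V(q)^2,\qquad 2p^2V'(p)^2\le U(p),$$
applied at $q=\bar q_{l-1}$ and $p=V(q)$.

The second bound is the Cramér–Rao inequality. Indeed, $2pV'(p)=\operatorname{Cov}(g(\sqrt pZ),Z^2)$ and $\operatorname{Var}(Z^2)=2$.

For the first, regard $X=g(\sqrt qZ)/V(q)$ as a function of $|Z|$. It has mean $1$, and $X/Z^2$ is non-increasing. So $Z^2-X$ is nonpositive below some point and nonnegative above it. Let $c$ be the value of the increasing function $Z^2+X$ at that point. Then
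$$3-\mathbb EX^2=\mathbb E\big[(Z^2-X)(Z^2+X-c)\big]\ge0,$$
which is $\operatorname{Var}(X)\le2$. ∎

### E Proof of Theorem 5

Describe a pair of signals by $q$, $q'$ and their angle $\theta$. For $s\ge2$ and bounded $F$, consider the test function $q^sq'F(\theta)$, taken to be $0$ if $qq'=0$. By homogeneity, a layer of width $N$ maps it to $q^sq'\,\mathcal P_NF(\theta)$, where
$$\mathcal P_NF(\theta)=c^{s+1}\,\mathbb E\big[|\mathbf Z_+|^{2s}|\mathbf Z'_+|^2F(\theta_1)\big].$$
Here $c=\sigma_w^2/N$, the vectors $\mathbf Z,\mathbf Y\in\mathbb R^N$ are independent standard normal, $\mathbf Z'=\cos\theta\,\mathbf Z+\sin\theta\,\mathbf Y$, and $\theta_1$ is the angle between the positive parts $\mathbf Z_+$ and $\mathbf Z'_+$.

Let $\theta\to0$ and $\tau=\tan\theta$. Write $\Pi$ for the projection orthogonal to $\mathbf Z_+$, and put $\hat Y_i=Y_i1_{Z_i>0}$. On $\{\mathbf Z_+\neq0\}$ we have $\theta_1\le\pi\tau|\mathbf Y|/|\mathbf Z_+|$, and $\theta_1/\theta\to|\Pi\hat{\mathbf Y}|/|\mathbf Z_+|$ almost surely. By dominated convergence, $\mathcal P_N$ preserves $o(\theta^3)$, and for $k=2,3$,
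$$\frac{\mathcal P_N[\theta^k]}{\theta^k}\to\lambda_{N,k}=c^{s+1}\,\mathbb E\big[\chi_K^{2s+2-k}\chi_{K-1}^k;\,K\ge2\big]>0 .$$
In this formula $K\sim\operatorname{Bin}(N,\frac12)$, and the two chi variables are independent given $K$.

We need one more term for $F=\sin^2\theta=\theta^2+O(\theta^4)$. With $\Delta=((\mathbf Z+\tau\mathbf Y)_+-\mathbf Z_+)/\tau$,
$$\mathcal P_N[\sin^2\theta]=c^{s+1}\sin^2\theta\;\mathbb E\big[|\mathbf Z_+|^{2s}|\Delta|^2-|\mathbf Z_+|^{2s-2}\langle\Delta,\mathbf Z_+\rangle^2\big].$$
We have $|\Delta_i-\hat Y_i|\le|Y_i|\,1_{|Z_i|\le\tau|Y_i|}$. Replacing $\Delta$ by $\hat{\mathbf Y}$ thus changes the mean of the second term by $O(\tau^2)$. For the change in the first term, substitute $Z_i=\tau z$ in the $i$-th summand and use
$$\frac1{\sqrt{2\pi}}\int\mathbb E\big[((z+Y_i)_+-z_+)^2-Y_i^21_{z>0}\big]dz=-\frac{\mathbb E|Y_i|^3}{6\sqrt{2\pi}}=-\frac1{3\pi}.$$
This gives $\mathcal P_N[\theta^2]=\lambda_{N,2}\theta^2+\mu_N\theta^3+o(\theta^3)$ with
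$$\mu_N=-\frac{Nc^{s+1}}{3\pi}\,\mathbb E\chi_{K'}^{2s},\qquad K'\sim\operatorname{Bin}(N-1,\tfrac12),\quad\chi_0=0.$$
So $\mathcal P_N$ acts on the coefficients of $\theta^2$ and $\theta^3$ by the invertible matrix
$$R_N(s)=\begin{pmatrix}\lambda_{N,2}&0\\ \mu_N&\lambda_{N,3}\end{pmatrix}.$$

Recall that $\mathbb E\chi_k^{2s}=2^s\Gamma(k/2+s)/\Gamma(k/2)$. As $s\to\infty$, the terms $K=N$ and $K'=N-1$ dominate, and
$$\frac{\lambda_{N,3}}{\lambda_{N,2}}=O(s^{-1/2}),\qquad \sqrt s\,\frac{\mu_N}{\lambda_{N,2}}\to-\frac2{3\pi}\,\frac{\Gamma(N/2+1)}{\Gamma(N/2+1/2)}.$$
The lower left entry of $R_{\mathbf N}$ divided by its upper left entry is therefore $\mu_{N_1}/\lambda_{N_1,2}+O(1/s)$. The quotient of gamma functions is strictly increasing in $N$, so $R_{\mathbf N}$ determines $N_1$. The cancellation argument of Section B completes the proof. ∎
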